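\documentclass[11pt]{article}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Err}{Err}
\newcommand{\opt}{\textnormal{\textsc{opt}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\trust}{\textnormal{\textsc{trust}}}
\newcommand{\random}{\textnormal{\textsc{random}}}
\newcommand{\marker}{\textnormal{\textsc{marker}}}

\title{A Short Proof of Near-Optimal Bounds for\\ Caching with Machine Learned Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In online caching with machine learned advice, every request comes with a prediction of when the same element will next be requested. Rohatgi proved that against an oblivious adversary, a randomized algorithm can achieve competitive ratio $O(1+\min(1,(\eta/\opt)/k)\log k)$. Here $k$ is the cache size, $\eta$ is the $\ell_1$ error of the predictions, and $\opt$ is the optimal offline cost. The proofs of this theorem and of its later improvements follow chains of evictions, or maintain a matching between the online and offline caches.

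We give a short, self-contained proof which does neither. Our algorithm cycles through three standard eviction rules, and its analysis looks at the prediction error at just one moment of each phase. The proof yields the ratio $42+12\min((\eta/\opt)/k,\log_2 k)$, which implies Rohatgi's theorem and matches Wei's improvement up to a constant factor. We also include a short proof of the accompanying lower bound. Both bounds are known asymptotically; our contribution is the simpler argument.
\end{abstract}

\section{Introduction}

An \emph{online caching} algorithm serves a sequence of requests using a cache with room for $k$ elements, and pays for each request to an element that is not in the cache. With no information about the future, the best competitive ratio is $k$ for deterministic algorithms \cite{ST} and $\Theta(\log k)$ for randomized ones \cite{Fiat}.

Lykouris and Vassilvitskii \cite{LV} asked how much is gained when each request is accompanied by a prediction of that element's next arrival. The algorithm is not told how good the predictions are. Its ratio should be constant when their total error $\eta$ is small compared with the offline optimum $\opt$, and should be $O(\log k)$ however large $\eta$ is. They obtained the ratio $O(1+\min(\sqrt{\eta/\opt},\log k))$. Rohatgi's main theorem shows that far larger errors can be tolerated.

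\begin{theorem}[\cite{Rohatgi}]\label{theorem:rohatgi}
Some randomized algorithm for caching with next-arrival predictions has competitive ratio
$$O\left(1+\min\left(1,\frac{\eta/\opt}{k}\right)\log k\right).$$
\end{theorem}

Wei \cite{Wei} improved the ratio to $O(1+\min((\eta/\opt)/k,\log k))$. Skachkov, Ponomaryov, Dorn and Demin improved it further \cite{SPDD1}, and recently showed that the optimal dependence on $(\eta/\opt)/k$ is logarithmic \cite{SPDD2}.

The purpose of this paper is to prove Theorem~\ref{theorem:rohatgi} by a direct count that uses no outside results. The count gives Wei's form of the bound.

\begin{theorem}\label{theorem:upper}
There is a randomized online algorithm, which is not given $\eta$, whose expected cost on every fixed sequence of requests and predictions is at most
$$42\,\opt+12\min\left(\frac{\eta}{k},\ \opt\cdot\log_2 k\right).$$
\end{theorem}

Theorem~\ref{theorem:rohatgi} follows, since $\min(x,\log_2k)\le\min(1,x)\log_2k$ for all $x\geq 0$ and all integers $k\ge1$.

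Rohatgi also proved a lower bound of $\Omega(\log\min((\eta/\opt)/(k\log k),k))$. For completeness we reprove this as well, without the factor $\log k$ in the denominator. That strengthening is contained in \cite{SPDD2}.

\begin{theorem}\label{theorem:lower}
Let $k\ge2$ and $\epsilon\ge8k$. On inputs with $\eta/\opt\le\epsilon$, every randomized online algorithm has competitive ratio at least
$$\frac18\left\lfloor\log_2\min\left(\frac{\epsilon}{4k},\,k\right)\right\rfloor.$$
\end{theorem}

For $\epsilon<8k$, Rohatgi's lower bound is at most a constant, and holds because every competitive ratio is at least $1$.

\subsection{Roadmap}

Section~\ref{section:prelim} sets up the model. Section~\ref{section:technique} explains the idea of the proof and what it shares with earlier work. Theorem~\ref{theorem:upper} is proved in Section~\ref{section:algo}. Theorem~\ref{theorem:lower} is proved, independently of it, in Section~\ref{section:lower}.

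\section{Preliminaries}\label{section:prelim}

\subsection{Traditional caching}

Elements $z_1,\dots,z_n$ are requested at times $1,\dots,n$. The cache starts empty and holds at most $k$ elements. A request to an uncached element is a \emph{miss}. The element is then loaded, and if the cache is full, a \emph{victim} is first evicted. Elements enter the cache in no other way. The cost of an algorithm is its number of misses, and $\opt$ is the least cost achievable when the whole sequence is known. An algorithm is $\alpha$-competitive if its expected cost is at most $\alpha\cdot\opt$ plus a constant independent of the input. Logarithms are to base $2$.

\subsection{ML advice}

Let $y_i$ be the first time after $i$ at which $z_i$ is requested, or $n+1$ if there is none. Together with $z_i$, the algorithm receives a prediction $h_i$ of $y_i$. We write
$$\Err_i=|h_i-y_i|,\qquad \eta=\sum_{i=1}^n\Err_i.$$
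The \emph{prediction of a cached element} is the one received at its latest request. As in \cite{Rohatgi}, the adversary is oblivious: requests and predictions do not depend on the algorithm's random choices.

\subsection{Phases and marks}

Cut the input greedily into \emph{phases}, each as long as possible subject to containing at most $k$ distinct elements. An online algorithm recognizes the first request of a phase when it sees it. Let $P_r$ be the set of elements requested in phase $r$, and let $P_0=\emptyset$. Every phase but the last has $|P_r|=k$. Let
$$c_r=|P_r\setminus P_{r-1}|\geq 1,\qquad L=\sum_r c_r,$$
and let $\eta_r$ be the total error of the predictions received in phase $r$.

\begin{lemma}[\cite{Fiat}]\label{lemma:clean}
$L\le2\,\opt$.
\end{lemma}

\begin{proof}
Any algorithm misses at least $c_1$ times in phase $1$. For $r\ge2$, phases $r-1$ and $r$ together contain $k+c_r$ distinct elements, and hence at least $c_r$ misses. Adding these bounds counts each miss at most twice.
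\end{proof}

\begin{definition}
During phase $r$, an element is \emph{marked} if it has already been requested in this phase. A cached element is \emph{ancient} if its latest request was before phase $r-1$. We write $U$ for the current set of unmarked cached elements.
\end{definition}

Within a phase $U$ only shrinks, because an element is marked when it is loaded. Also, $U$ is nonempty at any miss with a full cache, since otherwise the phase would contain $k+1$ distinct elements.

\section{Our techniques and related work}\label{section:technique}

We use three eviction rules in turn: follow the predictions, evict a random element, and evict a random unmarked element. Since they take turns, it is enough to bound how often any one of them is used. While they operate in phase $r$, only $c_r$ elements of $P_{r-1}\cup P_r$ are out of the cache at a time. So a rule whose victims stay out for a long time cannot be used often.

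With probability at least $1/2$, a random unmarked victim stays out until $U$ has halved or the phase has ended. This gives the bound $O(c_r\log k)$. With probability at least $1/2$, a random victim from the whole cache stays out for $k/2$ steps or until the phase has ended. This gives the bound $O(c_r+\eta_{r-1}/k)$, thanks to our main observation (Lemma~\ref{lemma:trust}): \emph{after the predictions have been followed $2c_r$ times, the elements of $P_r$ spend a total of at most $\eta_{r-1}$ further steps of the phase outside the cache.}

The earlier proofs need considerably more bookkeeping. Rohatgi \cite{Rohatgi} splits the misses into eviction chains and constructs a bijection between chains and unrequested cache elements. He then controls the repeated charging of one prediction across phases, bounds the surplus chains by a second charging argument, and obtains robustness from a black-box combination theorem. Wei \cite{Wei} analyzes the simplest algorithm, which always follows the predictions. His proof maintains a matching between two caches and checks a three-part potential function through about a dozen cases. It also relies on Rohatgi's inequality between inversions and $\ell_1$ error, on a combination theorem, and on a classical $O(\log k)$-competitive algorithm. The analysis in \cite{SPDD1} builds eviction graphs on top of such a matching.

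The closest work is the algorithm \textsc{RankOracle} of \cite{SPDD2}. It too evicts ancient elements first and then mixes three rules, one of which is uniform eviction. Its analysis already counts successful random draws, using a median test and windows of about $k/2$ requests; our late evictions are the same device. Its other two rules sample by weighted predicted rank and from groups of overdue elements. That analysis tracks chains, distinguishes three ranges of predictions, and bounds the successes in each range by a separate argument. It proves a sharper bound than ours. What we add is that for Theorem~\ref{theorem:rohatgi}, three plain rules suffice, and Lemma~\ref{lemma:trust} can replace all of this accounting. We make no attempt to match the constants of \cite{Wei,SPDD1}.

Several other ingredients have precedents. Our three rules are those that Rohatgi applies at different positions of a chain, and inequality~\eqref{eq:pair} is a form of his comparison between a victim and an unrequested element. Cycling through rules, along each chain, appears in \cite{SPDD1}. Evicting ancient elements first, and the name, come from Antoniadis et al.\ \cite{ACEPS}. Our lower bound repeatedly halves a set of candidates, as do the lower bounds in \cite{SPDD2} and \cite[Theorem 9]{ACEPS}. We bound its error by viewing the input as a periodic sequence with a few deletions.

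\section{Round-robin predictive algorithm}\label{section:algo}

\paragraph{Algorithm description} On a miss with a full cache, evict an ancient element if there is one. Otherwise make a \emph{regular} eviction. The regular evictions of each phase use the following rules cyclically, starting from the first.
\begin{enumerate}
\item \trust: evict an element of $U$ with the largest prediction.
\item \random: evict a uniformly random element of the cache.
\item \marker: evict a uniformly random element of $U$.
\end{enumerate}

\paragraph{Algorithm analysis} Phase $1$ has no evictions. Fix a phase $r\ge2$, write $c=c_r$, and let $T-1$ be its last time step. A \emph{hole} is an element of $P_{r-1}\cup P_r$ that is not in the cache. The claim and three lemmas below hold for every outcome of the random choices.

\begin{claim}\label{claim:holes}
From the first regular eviction of the phase until the phase ends, there are exactly $c$ holes after every step.
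\end{claim}

\begin{proof}
At that eviction there is no ancient element, so the cache consists of $k$ of the $k+c$ elements of $P_{r-1}\cup P_r$. This persists, since only elements of $P_r$ are loaded.
\end{proof}

The next lemma is the only place where the predictions enter the analysis.

\begin{lemma}\label{lemma:trust}
Suppose that the $2c$-th \trust\ eviction of the phase occurs at time $s$. Let $d_t$ be the number of holes in $P_r$ after step $t$. Then
$$\sum_{t=s}^{T-1}d_t\le\eta_{r-1}.$$
\end{lemma}

\begin{proof}
Each miss fills a hole in $P_r$ and creates at most one, so $d_t$ never increases. It therefore suffices to show that $d(T-s)\le\eta_{r-1}$, where $d=d_s\le c$.

Consider the cache after step $s$. The $2c$ victims of \trust\ are distinct, because $U$ only shrinks. At most $c$ of them are holes, so at least $c\ge d$ of them have been requested again. The cache also contains $k-(|P_r|-d)\ge d$ elements outside $P_r$, and these have been in $U$ since the phase began. Form $d$ disjoint pairs $(v,w)$, each consisting of a returned victim $v$ and a cached element $w\notin P_r$.

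When \trust\ evicted $v$, both $v$ and $w$ were unmarked and not ancient. So their latest requests were at times $i$ and $j$ in phase $r-1$, and $h_i\ge h_j$ by the choice of $v$. But $y_i\le s$ and $y_j\ge T$, so
\begin{equation}\label{eq:pair}
\Err_i+\Err_j\ \ge\ (h_i-y_i)+(y_j-h_j)\ \ge\ T-s.
\end{equation}
Summing over the $d$ disjoint pairs completes the proof.
\end{proof}

Each of the other two rules draws its victim uniformly from a \emph{pool}, which is the cache for \random\ and $U$ for \marker.

\begin{definition}
Sort the pool by true next request time, earliest first, breaking ties in a fixed way. An eviction from a pool of size $u$ is \emph{late} if the victim's position in this order, counted from $1$, exceeds $u/2$.
\end{definition}

If a victim is requested again, then every element ahead of it in this order has been requested in the meantime.

\begin{lemma}\label{lemma:random}
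The phase has at most $3c+2\eta_{r-1}/k$ late \random\ evictions.
\end{lemma}

\begin{proof}
Set aside the first $2c$ \random\ evictions. Also set aside those whose victims do not return during the phase. These victims are distinct holes when the phase ends, so there are at most $c$ of them.

If any late \random\ eviction remains, then the time $s$ of Lemma~\ref{lemma:trust} exists and precedes it. Its victim belongs to $P_r$, and stays a hole for more than $k/2$ steps before returning, since its position in the pool exceeds $k/2$. Each such eviction thus contributes more than $k/2$ to $\sum_{t=s}^{T-1}d_t$. By Lemma~\ref{lemma:trust}, there are at most $2\eta_{r-1}/k$ of them.
\end{proof}

\begin{lemma}\label{lemma:marker}
The phase has at most $c(1+\log k)$ late \marker\ evictions.
\end{lemma}

\begin{proof}
Give an eviction from a pool of size $u$ the \emph{level} $\lfloor\log u\rfloor$. There are at most $1+\log k$ levels. Before the victim of a late \marker\ eviction can return in this phase, it and all elements ahead of it must have left $U$. From then on $|U|<u/2$, so all further \marker\ evictions have lower levels. Hence, just after the last \marker\ eviction of a given level, all late \marker\ victims of that level are still holes. They are distinct, so by Claim~\ref{claim:holes} there are at most $c$ of them.
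\end{proof}

It remains to take expectations and add up the phases.

\begin{proof}[Proof of Theorem~\ref{theorem:upper}]
Conditioned on the execution so far, a \random\ or \marker\ eviction is late with probability at least $1/2$. Summing over the time steps of the phase, the expected number of uses of either rule is at most twice its expected number of late evictions. If one of the rules is used $N$ times, then the phase has at most $3N+2$ regular evictions. By Lemmas~\ref{lemma:random} and~\ref{lemma:marker}, the expected number of regular evictions in phase $r$ is therefore at most
$$2+6\min\left(3c_r+\frac{2\eta_{r-1}}{k},\ c_r(1+\log k)\right)\ \le\ 20c_r+\min\left(\frac{12\eta_{r-1}}{k},\ 6c_r\log k\right).$$

The other misses are the $c_1$ misses of phase $1$ and those that evict an ancient element. Suppose that an ancient victim was last requested in phase $q$. Then phase $q+1$ is already over, and the victim lies in $P_q\setminus P_{q+1}$. This set has size $c_{q+1}$, since $|P_q|=|P_{q+1}|=k$. An element is evicted at most once between consecutive requests to it, so each $q\geq 1$ accounts for at most $c_{q+1}$ ancient victims. Thus the other misses number at most $L$ in total, and
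$$\E[\text{\# misses}]\ \le\ 21L+\min\left(\frac{12\eta}{k},\ 6L\log k\right).$$
The theorem follows from Lemma~\ref{lemma:clean}.
\end{proof}

\section{Lower bound}\label{section:lower}

We start from a periodic sequence and delete a few random requests. The predictions ignore the deletions, so they reveal nothing about them.

Let $K=k+1$ and $\ell=\lfloor\log\min(\epsilon/(4k),k)\rfloor\ge1$. A \emph{pass omitting $S$} requests the elements of $\{1,\dots,K\}\setminus S$ in increasing order. To generate a \emph{block}, let $S_0=\{1,\dots,2^\ell\}$, and for $j=1,\dots,\ell$ let $S_j$ be a uniformly random half of $S_{j-1}$. The block consists of $\ell$ passes, omitting $S_1,\dots,S_\ell$ respectively, followed by a pass omitting nothing. The input consists of $m\ge K$ independent blocks, and the predictions are $h_i=i+K$.

\begin{claim}\label{claim:lower}
Every such input satisfies $m\le\opt\le4m$ and $\eta/\opt\le\epsilon$.
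\end{claim}

\begin{proof}
Each block contains $k+1$ distinct elements, so $\opt\ge m$. The unique element $x$ of $S_\ell$ is requested only once in its block. An offline algorithm which evicts $x$ whenever it needs room for another element makes at most one eviction in the block before that request, one at it, and one after it. So $\opt\le k+3m\le4m$.

The input arises from a periodic sequence of full passes by deleting $D=m(2^\ell-1)$ requests. Consider a request $i$ before the final pass. Suppose that $b_i$ requests were deleted between it and the next surviving request to $z_i$, and that $a_i$ of these were requests to $z_i$. Then $y_i-i=K(1+a_i)-b_i$, so $\Err_i\le Ka_i+b_i$. A deleted request is counted in at most one $a_i$ and in at most $K$ of the $b_i$. The $K$ requests of the final pass each have error at most $K$. Hence
$$\eta\ \le\ 2KD+K^2\ \le\ 2Km2^\ell\ \le\ 4k2^\ell m\ \le\ \epsilon\cdot\opt.\qedhere$$
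\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:lower}]
Just before pass $j\le\ell$ of a block, some element $p\in\{1,\dots,K\}$ is absent from the algorithm's cache. Conditioned on everything so far, $S_j$ is a uniformly random half of $S_{j-1}$. So with probability at least $1/2$ we have $p\notin S_j$, and then the pass causes a miss. The expected cost on the random input is thus at least $m\ell/2$.

It follows that on some fixed input the expected cost is at least $m\ell/2$. By Claim~\ref{claim:lower}, this is at least $(\ell/8)\,\opt$, and the input has $\eta/\opt\le\epsilon$. Since $\opt\ge m$ and $m$ can be arbitrarily large, no additive constant permits a ratio below $\ell/8$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{ACEPS}
A.~Antoniadis, C.~Coester, M.~Eli\'a\v{s}, A.~Polak, and B.~Simon.
Online metric algorithms with untrusted predictions.
In \emph{ICML}, 2020. arXiv:2003.02144.

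\bibitem{Fiat}
A.~Fiat, R.~M. Karp, M.~Luby, L.~A. McGeoch, D.~D. Sleator, and N.~E. Young.
Competitive paging algorithms.
\emph{Journal of Algorithms}, 12(4):685--699, 1991.

\bibitem{LV}
T.~Lykouris and S.~Vassilvitskii.
Competitive caching with machine learned advice.
In \emph{ICML}, 2018. arXiv:1802.05399.

\bibitem{Rohatgi}
D.~Rohatgi.
Near-optimal bounds for online caching with machine learned advice.
In \emph{SODA}, 2020. arXiv:1910.12172.

\bibitem{SPDD1}
D.~Skachkov, D.~Ponomaryov, Y.~Dorn, and A.~Demin.
Learning-augmented online caching: new upper bounds.
arXiv:2410.01760.

\bibitem{SPDD2}
D.~Skachkov, D.~Ponomaryov, Y.~Dorn, and A.~Demin.
Optimal consistency, robustness, and smoothness for learning-augmented caching.
arXiv:2612.49603.

\bibitem{ST}
D.~D. Sleator and R.~E. Tarjan.
Amortized efficiency of list update and paging rules.
\emph{Communications of the ACM}, 28(2):202--208, 1985.

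\bibitem{Wei}
A.~Wei.
Better and simpler learning-augmented online caching.
In \emph{APPROX/RANDOM}, 2020. arXiv:2005.13716.

\end{thebibliography}

\end{document}
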